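# Nonlinear programs for which the second order necessary conditions are sufficient

Claude

*Autonomous unpublished manuscript*

For programs with $C^2$ data on an open convex set in at least three variables, this paper determines the nonlinear parts of the objective and of the inequality constraints for which the second order necessary conditions imply local minimality at regular points, whatever the affine parts are and whatever linear constraints are added. It also determines the $C^2$ objectives for which these conditions are sufficient on every polyhedron.

## Introduction

At a regular local minimum point the Kuhn–Tucker conditions hold, and the Hessian of the Lagrangian is nonnegative on the critical cone [10]. Majthay [8] observed that second derivatives cannot decide local minimality in general, but that in quadratic programming these necessary conditions are sufficient. A complete proof is due to Contesse [4].

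Later work extended the theorem to certain nonpolyhedral sets [3] and to piecewise linear-quadratic objectives [5]; see [2] for general smooth problems. Local minima have also been characterized, by different conditions, for the trust region subproblem [12] and for unconstrained cubic polynomials [1].

These papers start from a given class of programs. We ask the converse question, which we have not found in the literature. In Majthay's theorem the quadratic term may be held fixed while all linear data vary. Which other nonlinear terms, in the objective or in the constraints, can take its place? The answers are as follows.

(1) Let the linear data be arbitrary, and let there be at least three variables. The conditions are sufficient at all regular points in exactly three cases. The nonlinear terms are all convex; or they are all concave and satisfy a flatness condition; or, up to affine functions, they are multiples of one function, which either is concave with that flatness condition or has a quadric as its graph (Theorem 1).

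(2) Let the objective be fixed, including its linear part, and let the constraints be linear. Then a similar alternative governs each regular piece of a level set. Near a stationary point, the set of better points must coincide with the negative cone of the Hessian (Theorem 2). A polynomial objective with a saddle-shaped regular piece of a level set must be a polynomial in one quadratic function.

The geometric Lemma 2 is a variant, for $C^2$ graphs, of classical characterizations of quadrics: Marchaud's theorem on surfaces of order two [9] and the Maschke–Pick–Berwald theorem [11]. We prove it using the familiar three-line construction of doubly ruled surfaces [6]. The sufficiency proofs use Hoffman's error bound [7].

## Nonlinear programming

Let $\Omega\subset\mathbb R^n$ be open and convex, and let $\varphi_0,\dots,\varphi_k\in C^2(\Omega)$. Put $\varphi_i=0$ for $i>k$. For $m\ge k$, vectors $p,h$ and an $m$ by $n$ matrix $H$ with rows $H_i$, consider on $\Omega$ the program

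$$\min\ f_0(x)=\varphi_0(x)+p^Tx,\qquad f_i(x)=\varphi_i(x)+h_i-H_ix\le0\quad(1\le i\le m).\tag{1}$$

We write $\psi'$ for the gradient, taken as a row, $\psi''$ for the Hessian, and $A[w]=w^TAw$. Let $x^*$ be feasible, with set of binding constraints $I$. The conditions in question ask for multipliers such that

$$f_0'(x^*)+\sum_{i=1}^m u_if_i'(x^*)=0,\qquad u_i\ge0,\qquad u_if_i(x^*)=0,\tag{2}$$

$$L''(x^*)[w]\ge0\quad\text{for all }w\in K.\tag{3}$$

Here $L=\varphi_0+\sum u_i\varphi_i$, $J=\{i\ge1\mid u_i>0\}$, and

$$K=\{w\mid f_i'(x^*)w=0\ (i\in J),\quad f_i'(x^*)w\le0\ (i\in I\setminus J)\}.$$

The point $x^*$ is *regular* if the gradients of the binding constraints are linearly independent. We call the system $(\varphi_0,\dots,\varphi_k)$ *exact* if, for all $m,p,H,h$, every regular point satisfying (2) and (3) is a local minimum point of (1).

By a *line* we mean the intersection of a straight line with $\Omega$. Once $x^*$ is chosen, we put

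$$\tilde\psi(w)=\psi(x^*+w)-\psi(x^*)-\psi'(x^*)w.$$

A concave function $\psi\in C^2(\Omega)$ is *firmly concave* if $\psi''(x)[w]=0$, $w\neq0$, implies that $\psi$ is affine on the line through $x$ with direction $w$. Concave quadratics and functions with negative definite Hessian are firmly concave, while $-x^4$ on $\mathbb R$ is not.

A function $\psi\in C^2(\Omega)$ is *quadric* if some polynomial $G(x,\eta)$ of degree at most two satisfies $G=0$ and $G_\eta\ne0$ on the graph of $\psi$. Solving for $\eta$ shows that these are the functions $q/l$ with $l\neq0$ on $\Omega$, and $l\pm\sqrt q$ with $q>0$ on $\Omega$, where $\deg l\le1$ and $\deg q\le2$. In particular, they are analytic.

We shall need a normal form. Suppose only that $\deg G\le2$ and $G(x,\psi(x))=o(\|x-x^*\|^2)$. Use the coordinates $w=x-x^*$ and $\tau=\eta-\psi(x^*)-\psi'(x^*)w$, and put $B(w)=\frac12\psi''(x^*)[w]$. Substituting $\tau=B(w)+o(\|w\|^2)$ determines the terms of $G$ free of $\tau$, and gives

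$$G=\tau(\gamma+a^Tw+b\tau)-\gamma B(w),\qquad \gamma=G_\eta(x^*,\psi(x^*)).\tag{4}$$

If $\gamma\ne0$, the homogenization of $G$ is equivalent to $\tau\tau'-\gamma B(w)$, with $\tau'$ a new variable. Its rank is then $2+\operatorname{rank}B$, and its signature determines whether $B$ is indefinite. Also, if $\psi$ is quadric, (4) shows that $\tilde\psi(w)$ has the sign of $B(w)$ for small $w$.

**Theorem 1.** *Let $n>\min(k,2)$. The system $(\varphi_0,\dots,\varphi_k)$ is exact if and only if at least one of the following holds.*

*(a) All $\varphi_i$ are convex.*

*(b) All $\varphi_i$ are concave, and $\varphi_0,\ \varphi_0+\varphi_1,\dots,\varphi_0+\varphi_k$ are firmly concave.*

*(c) There are real numbers $\alpha_i$ and a firmly concave or quadric function $\psi$ such that every $\varphi_i-\alpha_i\psi$ is affine.*

*In cases (a) and (c), conditions (2) and (3) are sufficient even at points that are not regular.*

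**Proof.** We begin with sufficiency. Assume (2) and (3), and suppose that there are feasible points $x^*+w$, with $w\to0$, at which $f_0$ is smaller than $f_0(x^*)$. Put $a_i=f_i'(x^*)$, $I_0=I\cup\{0\}$ and $J_0=J\cup\{0\}$. Then

$$a_iw+\tilde\varphi_i(w)\le0\qquad(i\in I_0),\tag{5}$$

strictly for $i=0$. Adding these with the weights $1,u_i$ gives $\tilde L(w)<0$. In case (a) this contradicts convexity.

By (2), $K=\{z\mid a_iz\le0,\ i\in I_0\}$, and

$$S=\{z\mid a_iz\le0,\ i\in J_0\}=\{z\mid a_iz=0,\ i\in J\}.$$

Hoffman's bound states that the distance to a cone given by finitely many linear inequalities is at most a constant times the largest violation. If $z$ is the point of such a cone nearest to $w$, then $\|z\|\le\|w\|$. Hence, for any $C^1$ function $\psi$,

$$|\tilde\psi(w)-\tilde\psi(z)|\le o(1)\|w-z\|.\tag{6}$$

In case (c), $\tilde L=\beta\tilde\psi$, and $\beta\neq0$ because $\tilde L(w)<0$. We claim that $\beta\tilde\psi(z)\ge0$ for small $z\in K$. For quadric $\psi$ this follows from (3) and (4). For firmly concave $\psi$ it follows from convexity if $\beta<0$. If $\beta>0$, then (3) gives $\psi''(x^*)[z]=0$, so $\tilde\psi(z)=0$.

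Let $z$ be the point of $K$ nearest to $w$. By (5), $\|w-z\|\le C|\tilde\psi(w)|$. Thus (6) gives $\beta\tilde\psi(w)\ge-o(1)|\tilde\psi(w)|$, contrary to $\beta\tilde\psi(w)<0$.

In case (b), $L''(x^*)$ is negative semidefinite, so its kernel contains $K$. By regularity $K$ spans $S$. Therefore $\varphi_i''(x^*)$ vanishes on $S$ for $i\in J_0$, and firm concavity gives $\tilde\varphi_i=0$ on $S$ for these $i$. Let $z$ be the point of $S$ nearest to $w$. By (5) and (6),

$$\|w-z\|\le C\max_{i\in J_0}|\tilde\varphi_i(w)|\le o(1)\|w-z\|.$$

So eventually $w\in S$ and $\tilde L(w)=0$, again a contradiction.

The necessity requires four lemmas. Call a $C^2$ function *inflection-free* if on each line it is convex or concave.

**Lemma 1.** *Let $g$ be $C^2$ on an open interval. Suppose that whenever $g''(t_0)\ge0$, the graph of $g$ lies on or above its tangent at $t_0$ near that point. Then $g''\ge0$ throughout or $g''<0$ throughout.*

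**Proof.** Otherwise a component of $\{g''<0\}$ has an end point $t_0$ in the interval. There $g''(t_0)=0$, yet on one side the graph is strictly below the tangent. ∎

**Lemma 2.** *An inflection-free function is convex, or concave, or quadric with everywhere indefinite Hessian.*

**Proof.** We record two elementary facts, which will be used again.

(A) If $\psi_1''(x)\ne0$ and $\psi_2''(y)\ne0$, then arbitrarily small displacements, first of $y$ and then of $x$, make both $\psi_1''(x)[x-y]$ and $\psi_2''(y)[x-y]$ nonzero.

(B) A zero of an indefinite quadratic form is a limit of vectors at which the form is positive, and also of vectors at which it is negative.

Let $\psi$ be inflection-free, and let $V$ be the open set where $\psi''$ is indefinite. If $V$ is empty, (A) shows that $\psi$ is convex or concave. Assume that $V$ is not empty. If $x\in V$ and $\psi''(x)[w]=0$, $w\ne0$, then by (B) $\psi$ is both convex and concave on the line through $x$ with direction $w$. It is therefore affine on this *null line*.

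Suppose that a nonzero polynomial $G$ of degree at most two vanishes on the graph over a nonempty open subset of $V$. Let $D$ be the interior of $\{x\in\Omega\mid G(x,\psi(x))=0\}$. At each $x^*\in\overline D\cap\Omega$, the function $G(x,\psi(x))$ vanishes with its first two derivatives, so (4) holds. If $\gamma=0$, the zeros of $G$ lie in two hyperplanes. Then $\psi$ is affine on an open subset of $V$, which is impossible. By the remark on signatures after (4), we obtain

$$G_\eta(x,\psi(x))\ne0\quad\text{and}\quad x\in V\qquad\text{for all }x\in\overline D\cap\Omega.\tag{7}$$

First let $n=2$ and $x_0\in V$. Near $x_0$ the null lines form two continuous transversal families. On the line of the first family through $x_0$, choose three distinct points near $x_0$, and let $\ell_1,\ell_2,\ell_3$ be the lines of the second family through them. The graph over each $\ell_j$ is straight. Some nonzero $G$ of degree at most two vanishes on all three, since this imposes nine linear conditions on ten coefficients.

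For $x$ close enough to $x_0$, the line of the first family through $x$ meets $\ell_1,\ell_2,\ell_3$ at three distinct points. On this line $G(\cdot,\psi(\cdot))$ is a polynomial of degree at most two, so it vanishes identically. Thus $x_0\in D$, and by (7) $\psi$ is analytic near $x_0$. This applies to every point of $V$. Now (7) and analytic continuation show that $D$ is closed in $\Omega$. Hence $D=\Omega$, which settles the case $n=2$.

For $n>2$, fix $x^*\in V$, define $B$ as in (4), and put $P_\pm=\{w\mid\pm B(w)>0\}$. On every plane $\Pi$ spanned by a vector of $P_+$ and a vector of $P_-$, the case $n=2$ gives

$$\tilde\psi(w)\bigl(1+a_\Pi(w)+b_\Pi\tilde\psi(w)\bigr)=B(w)\qquad(w\in\Pi,\ x^*+w\in\Omega),$$

with $a_\Pi$ linear. If $B(w)\ne0$, the expansion of $B(tw)/\tilde\psi(tw)$ at $t=0$ determines $a(w)=a_\Pi(w)$ and $b(w)=b_\Pi$ independently of $\Pi\ni w$. Since $b(z)=b(e)$ for all $z\in P_+$ and $e\in P_-$, the function $b$ is constant.

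Near a fixed $z_0\in P_+$, the function $a$ is affine on every segment with direction in $P_-$. As $P_-$ contains a basis, $a$ is a polynomial near $z_0$. As $P_-$ is open, its Hessian vanishes there. By homogeneity, $a$ agrees near $z_0$ with a linear function $\bar a$. The planes through $z_0$ give $a=\bar a$ on $P_-$, and then the planes through a vector of $P_-$ give $a=\bar a$ on $P_+$.

So $G=\tau(1+\bar a(w)+b\tau)-B(w)$ vanishes on a dense part of the graph, hence on all of it, and (7) finishes the proof. ∎

From now on the system is assumed exact. A *test Lagrangian* is a function

$$L=\varphi_0+\sum_{i\in E}u_i\varphi_i,\qquad E\subset\{1,\dots,k\},\quad |E|\le2,\quad u_i>0.$$

Since $|E|\le n-1$, we can write $L=\varphi_0+u^T\Phi$. Here $\Phi$ has $n-1$ components, namely the $\varphi_i$, $i\in E$, followed by zeros, and all components of $u$ are positive.

Choose $x^*\in\Omega$, $w\ne0$ and an $n-1$ by $n$ matrix $M$ with kernel $\mathbb Rw$. In the variable $z=x-x^*$, consider

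$$\min\ \tilde\varphi_0(z)+u^TMz,\qquad\tilde\Phi(z)\le Mz.\tag{8}$$

Exactness applies to this program, because the omitted constraints of (1) can be made slack on any given compact subset of $\Omega$. The point $z=0$ is regular and satisfies (2) with multipliers $u$ and $K=\mathbb Rw$. Where all constraints bind, the objective equals $\tilde L$. Consequently,

$$L''(x^*)[w]\ge0\quad\Longrightarrow\quad\tilde L(z)\ge0\ \text{ for all small }z\text{ with }\tilde\Phi(z)=Mz.\tag{9}$$

**Lemma 3.** *All test Lagrangians are inflection-free, and so are all $\varphi_i$ and all $\varphi_i+\rho\varphi_j$, $\rho>0$. A concave test Lagrangian with $|E|\le1$ is firmly concave.*

**Proof.** Choose coordinates $z=(t,y)$ so that a given compact segment in $\Omega$ is $T\times\{0\}$. In (8) take $Mz=Ny$ with $N$ large. By the contraction principle and the implicit function theorem, $y=\tilde\Phi(t,y)/N$ has a $C^2$ solution $y_N(t)$ on $T$, which tends uniformly to zero. Put $F_N(t)=\tilde L(t,y_N(t))$.

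Fix an interior point $t_0$ of $T$, and subtract $F_N'(t_0)t$ from the objective. At the regular point $(t_0,y_N(t_0))$, put

$$\bar u=\bigl(\mathrm{Id}-N^{-1}\tilde\Phi_y^T\bigr)^{-1}\bigl(u+N^{-1}\tilde\varphi_{0,y}^T\bigr).$$

For large $N$ this vector is positive, uniformly in $t_0$. The Lagrangian with multipliers $\bar u$ has zero $y$-derivative at the point. On the curve $y=y_N(t)$ it equals $F_N(t)-F_N'(t_0)t$. So its whole gradient vanishes at the point, and its Hessian takes the value $F_N''(t_0)$ on the tangent $(1,y_N'(t_0))$, which spans $K$.

By exactness, $F_N$ satisfies the hypothesis of Lemma 1, so it is convex or concave. The same holds for its limit $\tilde L(t,0)$. This proves the first assertion for test Lagrangians. The other functions named are pointwise limits of positive multiples of test Lagrangians.

Now let $L$ be concave, $|E|\le1$ and $L''(x^*)[w]=0$. Then $\tilde L\le0$, and the zero set $Z$ of $\tilde L$ is convex. We show that $tw\in Z$ for small $t$. If $E$ is empty, this is (9).

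If $E=\{j\}$, choose $v$ such that $Mv$ is the first unit vector. Let $s_\pm$ be the small solutions of

$$\pm s=\tilde\varphi_j(tw+sv).$$

By (9), applied to $M$ and to $-M$, both points $tw+s_\pm v$ belong to $Z$. For small arguments, $|\tilde\varphi_j(tw+sv)-\tilde\varphi_j(tw)|\le|s|/2$. Thus $s_+$ and $-s_-$ both have the sign of $\tilde\varphi_j(tw)$. So $s_+s_-\le0$, and $tw\in Z$ by convexity.

Since $x^*$ was arbitrary, the zeros of $L''(\cdot)[w]$ on any line with direction $w$ form an open and closed set. This is firm concavity. ∎

**Lemma 4.** *Suppose that, along some line, the second derivative of one of $\varphi_i,\varphi_j$ is somewhere positive and that of the other is somewhere negative. Then $\varphi_i+\rho\varphi_j$ is affine on $\Omega$ for some $\rho>0$.*

**Proof.** By Lemma 3, $i\ne j$, and we may assume $j\ne0$. On the line, one function is convex and the other is concave. Their sum is inflection-free, so their second derivatives are both nonzero at some common point $x^*$. All Hessians below are taken at $x^*$. On an open ball $O$ of directions, the ratio

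$$\rho(w)=-\varphi_i''[w]/\varphi_j''[w]$$

is defined and positive.

We claim that if $w\in O$, and $L$ is a test Lagrangian with $j\in E$ and $L''[w]=0$, then

$$L''w=0.\tag{10}$$

For small $\varepsilon>0$, the functions $L\pm\varepsilon\varphi_j$ are test Lagrangians. On the line through $x^*$ with direction $w$, one is convex and the other is concave. Letting $\varepsilon\to0$ gives $\tilde L(tw)=0$.

Take any $v\notin\mathbb Rw$. The vector $\Phi''[w]$, formed componentwise, is nonzero, so we can choose $M$ in (8) with $Mv=\frac12\Phi''[w]$. Write the curve $\tilde\Phi(z)=Mz$ as $z=tw+y(t)$, with $y(t)$ in a complement of $\mathbb Rw$ that contains $v$. Then $y(t)=t^2v+o(t^2)$, and the mean value theorem gives

$$\tilde L(tw+y(t))=\tilde L(tw+y(t))-\tilde L(tw)=t^3v^TL''w+o(t^3).$$

By (9) this is nonnegative for small $t$ of both signs. Hence $v^TL''w=0$, and (10) follows.

If $i=0$, apply (10) to $\varphi_0+\rho(w)\varphi_j$. Otherwise apply it to $\varphi_0+N\varphi_i+u_N\varphi_j$, where $u_N$ is chosen to make $L''[w]=0$, and use $u_N/N\to\rho(w)$. In both cases,

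$$(\varphi_i''+\rho(w)\varphi_j'')w=0\qquad(w\in O).$$

This says that the gradient of $\rho$ vanishes on $O$. So $\rho$ is a constant, and $\chi=\varphi_i+\rho\varphi_j$ has zero Hessian at $x^*$.

Finally, let $e$ be any direction with $\varphi_j''[e]\ne0$. By Lemma 3, one of $\chi\pm\varepsilon\varphi_j$ is convex and the other is concave on the line through $x^*$ with direction $e$. Hence $\tilde\chi$ vanishes on this line. These lines cover a dense subset of $\Omega$, so $\chi$ is affine. ∎

We can now finish the proof of the theorem. Lemma 2 applies to every $\varphi_i$.

Suppose first that some $\psi=\varphi_i$ is quadric with indefinite Hessian. Let $\varphi_j$ be any nonaffine member of the system. We must show that it is a multiple of $\psi$ up to an affine function. By Lemma 4, we may assume that

$$\psi''(x)[w]\cdot\varphi_j''(x)[w]\ge0\qquad\text{for all }x,w.$$

By (B), the form $\varphi_j''(x)$ vanishes at every zero of the form $\psi''(x)$. It is therefore a multiple of $\psi''(x)$ on every plane on which $\psi''(x)$ is indefinite. Any positive and any negative vector span such a plane, so the factor is the same on all of them. Thus $\varphi_j''(x)=\rho(x)\psi''(x)$.

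The factor $\rho$ is nonzero somewhere, so $\varphi_j$ is also quadric, and $\rho$ is smooth. The symmetry of third derivatives gives

$$\partial_a\rho\;\partial_b\partial_c\psi=\partial_b\rho\;\partial_a\partial_c\psi\qquad\text{for all }a,b,c.$$

At a point with $\rho'\ne0$, all columns of $\psi''$ would be parallel, which is impossible for an indefinite matrix. So $\rho$ is constant, and (c) holds.

In the remaining case each $\varphi_i$ is convex or concave. If all are convex, we have (a). If all are concave, Lemma 3 gives (b). Otherwise there are nonaffine members of both kinds. By (A), Lemma 4 applies to every pair of nonaffine members of opposite kinds. So all $\varphi_i-\alpha_i\psi$ are affine for one concave $\psi$, and some $\alpha_j$ is positive. Either $\varphi_0$, or $\varphi_0+u\varphi_j$ with large $u$, is a positive multiple of $\psi$ plus an affine function. By Lemma 3, $\psi$ is firmly concave, and (c) holds. ∎

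The restriction on $n$ cannot be omitted. For $n=k=2$, the system $(0,\ x_1x_2,\ x_1^2-x_2^2)$ satisfies none of (a)–(c), but it is exact. Indeed, consider a regular point satisfying (2) and (3). If $J$ is empty, then $p=0$. If $|J|=2$, then $K=\{0\}$, and the point is a strict local minimum. If $|J|=1$, then $K$ is a line or a half-line. So (3) survives the deletion of the other constraints, and the theorem applies with $k\le1$.

**Corollary 1.** *Let $\Omega=\mathbb R^n$ and $n>\min(k,2)$.*

*(i) If some $\varphi_i$ is neither convex nor concave, the system is exact if and only if its members are, up to affine functions, multiples of one quadratic form.*

*(ii) The system $\varphi_i=\frac12x^TQ_ix$, with symmetric $Q_i$, is exact if and only if the $Q_i$ are all positive semidefinite, all negative semidefinite, or all multiples of one matrix.*

**Proof.** An affine function without zeros on $\mathbb R^n$ is constant, and the square root of an everywhere positive quadratic is convex. So a quadric function on $\mathbb R^n$ that is neither convex nor concave is a quadratic polynomial. Both statements now follow from Theorem 1. ∎

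## Linear constraints

If the linear part of the objective is also fixed, many more functions qualify, and stationary points need a separate argument.

**Theorem 2.** *Let $f\in C^2(\Omega)$. Conditions (2) and (3) imply local minimality of $f$ subject to $Hx\ge h$, for all $H$ and $h$, if and only if every $x^*\in\Omega$ has the following properties.*

*(i) If $f'(x^*)\ne0$, take affine coordinates $(y,\eta)$ with $f_\eta(x^*)<0$. Then near $x^*$ the level set of $f$ is the graph $\eta=\psi(y)$ of a convex, firmly concave or quadric function on a ball.*

*(ii) If $f'(x^*)=0$, then for all sufficiently small $w$,*

$$f(x^*+w)<f(x^*)\iff f''(x^*)[w]<0.$$

**Proof.** Assume (i) and (ii), and let $x^*$ satisfy (2) and (3). If $f'(x^*)=0$, then $K$ is the whole cone of feasible directions, and (ii) gives local minimality.

Otherwise put $g=\psi(y)-\eta$ and $\kappa=-f_\eta(x^*)>0$. Near $x^*$, the function $f-f(x^*)$ has the sign of $g$. Differentiating $f(y,\psi(y))=f(x^*)$ gives, at $x^*$,

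$$f'=\kappa g',\qquad f''[w]=\kappa g''[w]\quad\text{whenever }f'w=0.\tag{11}$$

So (2) and (3) hold for $g$, and case (a) or (c) of Theorem 1 applies with $k=0$.

Conversely, assume that the conditions are always sufficient. Taking a straight line as the feasible set, we get

$$f'(x)w=0,\ \ f''(x)[w]\ge0\quad\Longrightarrow\quad f(x+tw)\ge f(x)\ \text{ for small }t.\tag{12}$$

Apply (11) and (12) at each point of the graph in (i). They show that $\psi$ satisfies the hypothesis of Lemma 1 on every line. Thus $\psi$ is inflection-free, and it is firmly concave if it is concave. Lemma 2 gives (i).

For (ii), let $x^*=0$ and $f(0)=0$. If $f''(0)$ is positive semidefinite, then $0$ is an unconstrained local minimum point, and (ii) holds. Otherwise choose coordinates in which

$$f(s,y)=-s^2+B(y)+o(s^2+\|y\|^2),$$

with $B$ a quadratic form. The case $n=1$ is clear. For $n>1$, choose $\sigma,\delta>0$ and then $r>0$ so that, for $|s|\le\sigma$ and $\|y\|\le r$,

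$$-3\le f_{ss}\le-1,\qquad f(\pm\sigma,y)<-\delta<f(0,y).$$

We prove (ii) throughout the interior of this box. It suffices to work in each plane $y=tv$, where $\|v\|=1$ and $|t|<r$.

Let $\mu(t)$ be the maximum of $f(\cdot,tv)$ on $[-\sigma,\sigma]$. It is attained at a unique interior point $\xi(t)$. By the implicit function theorem $\xi$ is $C^1$, and $\mu$ is $C^2$ because $\mu'$ is the value of $f_t$ on the curve $s=\xi(t)$. Also $\xi(t)=o(t)$ and $\mu(t)=B(v)t^2+o(t^2)$.

The second derivative of $f$ along the tangent $(\xi',1)$ of this curve is $\mu''$. By (12), therefore, every point with $\mu'=0$ and $\mu''\ge0$ is a local minimum point of $\mu$.

For $-\delta<c\le\mu(t)$, the set $\{s\mid f(s,tv)\ge c\}$ is an interval $[g_c^-(t),g_c^+(t)]$. Its end points depend continuously on $(c,t)$, and

$$\tfrac12(g_c^\pm-\xi)^2\le\mu-c\le\tfrac32(g_c^\pm-\xi)^2.\tag{13}$$

By (11), (12) and Lemma 1, each of $g_c^\pm$ is convex or concave on any interval where $\mu>c$.

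We claim the following. *If $t_0$ is a local minimum point of $\mu$ and $c=\mu(t_0)$, then on $(-r,r)$ either $\mu\equiv c$, or $\mu>c$ except at $t_0$. In both cases $g_c^\pm$ are affine on each side of $t_0$.*

Let $T\subset(-r,r)$ be the largest open interval about $t_0$ on which $\mu\ge c$. Letting $c'\uparrow c$ in $g_{c'}^\pm$, we see that each of $g_c^\pm$ is convex or concave on $T$.

Suppose that $\mu\equiv c$ on $T$. Over $T$ we have $f<c$ off the curve $s=\xi(t)$, so by (12) this curve coincides locally with its tangents. Hence $g_c^\pm=\xi$ is affine. An end point of $T$ inside $(-r,r)$ would have $\mu'=\mu''=0$. It would then be a local minimum point, contrary to the maximality of $T$. This proves the claim in this case.

Otherwise $T$ contains a component $(t_1,t_2)$ of $\{\mu>c\}$. By symmetry assume $t_0\le t_1$, so that $t_1\in T$. By Sard's theorem there are regular values $c'\downarrow c$ of $\mu$. Any compact subinterval of $(t_1,t_2)$ eventually lies in a component of $\{\mu>c'\}$, whose left end point $\theta$ satisfies $\mu(\theta)=c'$ and $\mu'(\theta)>0$. By (13), both $g_{c'}^+$ and $-g_{c'}^-$ have right derivative $+\infty$ at $\theta$. They cannot be convex on that component, so they are concave. In the limit, $g_c^+$ and $-g_c^-$ are concave on $(t_1,t_2)$.

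The width $\omega=g_c^+-g_c^-$ is thus concave and positive on $(t_1,t_2)$, and it vanishes at $t_1$. So it grows at least linearly from $t_1$. As $\mu'(t_1)=0$, (13) gives $\mu''(t_1)>0$.

By (13) again, $g_c^+-\xi$ and $\xi-g_c^-$ are bounded below by a positive multiple of $|t-t_1|$ on both sides near $t_1$. They vanish at $t_1$, and $\xi$ is $C^1$. Therefore $g_c^+$ and $-g_c^-$ are not concave on $T$. They must be convex on $T$, and hence affine on $(t_1,t_2)$.

It follows that $\omega$ increases on $(t_1,t_2)$, so $\mu$ cannot return to $c$, and $t_2=r$. Since $\mu''(t_1)>0$, the same argument applies to the left of $t_1$. Hence $t_1$ is the only point with $\mu=c$, so $t_1=t_0$. The claim is proved.

If $B(v)\ge0$, the claim applies with $t_0=c=0$. The expansion of $f$ then identifies the slopes:

$$g_0^\pm(t)=\pm\sqrt{B(v)}\,|t|.$$

This is (ii) in the plane considered.

If $B(v)<0$, then $0$ is a strict local maximum point of $\mu$, and we must show that $\mu<0$ elsewhere. If not, $\mu$ has a local minimum point $t_0$, say with $t_0>0$. By the claim it is the only one, so $\mu<0$ on $(-r,0)$. For $c=\mu(t_0)$, (13) gives $\omega(t)\le\sqrt3\,\omega(0)$ on that interval. But the claim also gives

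$$\omega(t)/\omega(0)=(t_0-t)/t_0,$$

which exceeds $2$ for $t$ near $-r$. This contradiction completes the proof. ∎

For example, Theorem 2 covers every quotient of two quadratics with positive denominator. It also covers $\sin x_1\sin x_2$. Its stationary points are nondegenerate, its zero set consists of straight lines, and its other level curves have nonzero curvature. For polynomials, one saddle point of one level set is enough to force a rigid form.

**Corollary 2.** *Let $f$ be a real polynomial on $\mathbb R^n$. Suppose that at some point $f'\ne0$ and $f''$ is indefinite on the kernel of $f'$. Then (2) and (3) are sufficient for $f$ on every polyhedron if and only if $f=\chi(q)$, where $q$ is a quadratic polynomial and $\chi$ is a polynomial in one variable whose real stationary points are all local minimum points.*

**Proof.** Let $f$ have this form. If $\chi'(q(x^*))=0$, then $x^*$ is a local minimum point. Otherwise $f$ is locally an increasing function of $q$ or of $-q$. Conditions (2) and (3) pass to that quadratic as in (11), and Theorem 1 applies.

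Conversely, by Theorem 2 and (4), for every $c$ in some interval an open piece of the hypersurface $f=c$ lies in a quadric $q_c=0$ whose homogenized equation has rank at least four. The polynomial $q_c$ is irreducible, so it divides $f-c$. Its leading form divides that of $f$. After scaling, infinitely many $q_c$ therefore share one leading form.

Two of these, $q_c$ and $q_{c'}$, have no common complex zero and differ by an affine function $l$. If $l$ were not constant, $q_c$ would have no zero on the complex hyperplane $l=0$, and so would be constant on it. Then $q_c=\gamma+l\,l_1$ with $l_1$ affine, and its homogenization would have rank at most three. Hence $q_c=q-\lambda_c$ for a fixed $q$ and infinitely many distinct $\lambda_c$.

Choose coordinates so that $x_1^2$ occurs in $q$. Repeated division gives $f=\sum r_jq^j$, with each $r_j$ of degree at most one in $x_1$. Then $\sum r_j\lambda_c^j=c$ for infinitely many $\lambda_c$, so every $r_j$ is constant. Thus $f=\chi(q)$.

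Finally, let $\chi'(\lambda)=0$. The quadratic part of $q$ is indefinite, so there is a point $x^*$ with $q(x^*)=\lambda$ and $q'(x^*)\ne0$. There $f'=0$ and $f''[w]=\chi''(\lambda)(q'w)^2$. If $\chi''(\lambda)<0$, Theorem 2(ii) makes the set $q=\lambda$ a hyperplane near $x^*$. This is impossible, because the homogenization of $q-\lambda$ has rank at least three. So $\chi''(\lambda)\ge0$, and (ii) shows that $\lambda$ is a local minimum point of $\chi$. ∎
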